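# Beyond the Chain Rule: Space Laws of Membership Filters under Arbitrary Data Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The chain rule of Li et al. says that a membership problem on a uniformly random key set can be split into stages at no cost in space. They left its extension to other data distributions open. We determine what remains of the rule for static filters that bound the false positive probability of every negative item, when the negative-positive ratio may be an arbitrarily large constant. Given any finite menu of error rates and rational prices, we construct a distribution on which the listed filters exist, and on which no data structure noticeably beats conjunctions of them with an ordinary filter. This has four consequences. (1) A continuous function $f\ge0$ is a limit of optimal space curves if and only if it is nonincreasing, is at most $\log 1/\epsilon$, satisfies $f(\epsilon\epsilon')\le f(\epsilon)+f(\epsilon')$ and, for expected size, is convex. (2) Up to scaling, every such curve arises from distributions on which independent stages are asymptotically the best way to chain. (3) In worst-case size, $k$ individually optimal halving stages can take almost $k$ bits per key where one bit suffices. (4) In worst-case size, the largest unavoidable overhead factor of two stages with rates $\epsilon_1>\epsilon_2$ is exactly $\sqrt2$ if $\epsilon_2\ge\epsilon_1^2$, and the golden ratio otherwise.

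## 1 Introduction

A membership filter stores a set $\mathcal S$ of $n$ keys from a universe $\mathcal U$. It accepts every key and accepts any other item with probability at most $\epsilon$. Without knowledge of the data, this takes about $\log 1/\epsilon$ bits per key in a large universe [2]. Learned filters save space by exploiting the distribution of $\mathcal S$ [3, 4].

Li et al. [1] determined the optimal number $f(\epsilon,\lambda)$ of bits per key when $\mathcal S$ is uniform and there are $\lambda n$ negatives. They derived the **chain rule**
$$f(\epsilon_1\epsilon_2,\lambda)=f(\epsilon_1,\lambda)+f(\epsilon_2,\epsilon_1\lambda).$$
Thus optimal stages combine into an optimal filter, which is the principle behind their ChainedFilter. They also applied ChainedFilter to learned filters, and posed the problem of extending the rule to other data distributions [1, §5.5].

For an arbitrary distribution, let $f(\epsilon)$ be the optimal number of bits per key. Two laws are evident:
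$$\underbrace{f(\epsilon)\le\log 1/\epsilon+o(1)}_{\text{ignore the distribution}},\qquad \underbrace{f(\epsilon\epsilon')\le f(\epsilon)+f(\epsilon')}_{\text{AND two independent filters}}.$$
In addition, $f$ is nonincreasing, and it is convex if size is measured in expectation. **We prove that these are the only laws.** Moreover, up to scaling, no general chaining method improves on independent stages, even though a later stage may inspect all the false positives of the earlier ones.

The main difficulty is that the error guarantee applies to *every* negative item. It is easy to give each key two unrelated attributes, so that storing one says nothing about the other. But a filter that stores one attribute always accepts a negative that differs from a key only in the other. We need several cheap filters that each detect every possible error and still cannot share their bits. We must also exclude all other cheap filters.

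Our results have limitations. The hard distributions are algebraic, and we make no claim that they resemble real data. Their ratio $\lambda$ is independent of $n$, but it is large and grows with the desired accuracy. We consider space only.

**Paper Organization and Key Contributions.**

**(A, §2)** We state a space lower bound for arbitrary menus. From it we derive all possible space curves and the chain rule that remains valid for all distributions.

**(B, §3–§4)** We prove the lower bound. On suitable linear tables, every filter is no better than a linear sketch followed by an ordinary filter. We then build a table whose useful sketches are a prescribed list.

**(C, §5)** We obtain tight bounds for stagewise optimal, two-stage and truncatable filters.

## 2 Chain Rule Theory for General Distributions

### 2.1 Definition and Notations

A **source** $\mu$ is a distribution on the $n$-element subsets of a universe of size $(1+\lambda)n$. Logarithms are binary.

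A **filter** for $\mu$ uses free public coins and stores a string $M$, determined by $\mathcal S$ and the coins. For each value of the coins, the possible strings form a prefix-free set. Fixed-length memory is a special case. The query algorithm sees $M$, the coins and the item, and may depend arbitrarily on $\mu$.

An **$\epsilon$-filter** always accepts the items of $\mathcal S$. For every $\mathcal S$ in the support and every item outside $\mathcal S$, it accepts that item with probability at most $\epsilon$ over the coins.

Put $L=|M|/n$. We write $\|L\|$ for either $\mathbb E L$ (**expected size**) or $\max L$ (**worst-case size**). Section 2 holds for both measures. The **space curve** $f_\mu(\epsilon)$ is the infimum of $\|L\|$ over all $\epsilon$-filters.

A **chain** with rates $\epsilon_1\ge\dots\ge\epsilon_k>0$ consists of an $\epsilon_i$-filter for each $i$, on common coins, such that each string $M_i$ is a prefix of $M_{i+1}$. Thus $L_i=|M_i|/n$ is the total cost of the first $i$ stages. Any conjunction of filters built one after another is a chain. We also allow the stages to be decoded jointly in any other way.

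A **menu** is a finite nonempty list of entries $(\xi_j,c_j)$, with error rates $\xi_j\in(0,1)$ and rational prices $c_j>0$. For a multiset $J$ of entries, put $c(J)=\sum_{j\in J}c_j$ and $\xi(J)=\prod_{j\in J}\xi_j$.

| Symbol | Description |
|---|---|
| $n,\ \lambda$ | Number of keys, negative-positive ratio |
| $f_\mu(\epsilon)$ | Optimal bits per key for the source $\mu$ |
| $\epsilon_i,\ L_i$ | Error rate and bits per key of the first $i$ stages |
| $c(J),\ \xi(J)$ | Price and error rate of the AND of the entries in $J$ |

*Table 1: Main symbols.*

### 2.2 Space Lower Bound

With $L$ bits per key, we can buy independent filters $J$ from a menu and spend the rest on an ordinary filter. The error rate is then about $\xi(J)2^{c(J)-L}$. On our sources nothing does better, and a chain cannot recover the price of an entry it has already bought.

**Theorem 2.1 (Space Lower Bound).** *Fix a menu, an integer $k$ and an accuracy $\delta\in(0,1)$. There is a constant $\lambda$ such that, for all large $n$, some source with $n$ keys and $\lambda n$ negatives has the following properties.*

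*(a) For each entry $j$ there is a $\xi_j$-filter of exactly $\lceil c_jn\rceil$ bits.*

*(b) Consider any chain with at most $k$ stages, with rates $\epsilon_i$. There are random multisets $J_1\subseteq J_2\subseteq\cdots$ of entries, jointly distributed with the chain and taking finitely many values, such that for every $i$*
$$c(J_i)\le L_i+\delta\ \text{ always},\qquad \mathbb E\Psi_i\le\epsilon_i+\delta,\quad\text{where }\Psi_i:=\xi(J_i)\,2^{c(J_i)-L_i}.$$

The proof occupies §3 and §4. Since $2^{-L_i}\ge1-L_i$, part (b) implies
$$\mathbb E\,\xi(J_i)\le\epsilon_i+\delta+\|L_i\|.\tag{1}$$

**Example.** Take the menu $(10^{-2},2),(10^{-5},3)$ and $\delta=10^{-6}$. Suppose a chain with these two rates always has $L_1\le2.99$ and $L_2\le4.99$.

Then $J_1$ is empty or is one copy of the first entry. If it is empty, $\Psi_1\ge1/8$, so this has probability below $0.1$. Otherwise $J_2$ is one or two copies of the first entry, and $\Psi_2\ge5\cdot10^{-5}$. This contradicts (b). So separate filters take 2 and 3 bits per key, while a chain needs almost 3 bits for its first stage or almost 5 in total.

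### 2.3 Space Curves

Call a continuous function $f:(0,1]\to[0,\infty)$ **admissible** if

- **(A1)** $f$ is nonincreasing and $f(\epsilon)\le\log1/\epsilon$;
- **(A2)** $f(\epsilon\epsilon')\le f(\epsilon)+f(\epsilon')$ for all $\epsilon,\epsilon'$;
- **(A3)** $f$ is convex (required for expected size only).

**Theorem 2.2 (Characterization).** *A continuous function $f:(0,1]\to[0,\infty)$ is the pointwise limit of $f_\mu$ along some sequence of sources, with $n\to\infty$ and $\lambda$ unrestricted, if and only if it is admissible.*

*Proof. Necessity.* Monotonicity is immediate. The AND of two independent filters gives (A2). Choosing between two filters by a public coin gives (A3).

For the upper bound in (A1), put $\epsilon'=(1-1/n)\epsilon$. Let the coins list $\lceil n/\epsilon'^n\rceil$ random sets, each containing every item independently with probability $\epsilon'$. Store the index of the first set that contains $\mathcal S$, or a symbol meaning "accept everything" if there is none. This takes $n\log1/\epsilon+O(\log n)$ bits. For large $n$ its error is at most $\epsilon'+e^{-n}\le\epsilon$.

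*Sufficiency.* We include a scale $s\in(0,1]$ for later use. For an integer $Q\ge3$, take the menu $(j/Q,c_j)$, $0<j<Q$, with rational prices satisfying
$$sf(j/Q)<c_j\le sf(j/Q)+s/Q.$$
Apply Theorem 2.1 with $k=Q$, $\delta=s/Q$ and a large $n\ge Q/s$. We claim that for $1/Q<\epsilon<1-1/Q$,
$$f(\epsilon+1/Q)-1/Q\ \le\ f_\mu(\epsilon)/s\ \le\ f(\epsilon-1/Q)+2/Q.\tag{2}$$
The right inequality follows from (a) with $j=\lfloor\epsilon Q\rfloor$.

For the left one, apply (b) to a single $\epsilon$-filter, and put $\Xi=\xi(J)\min\{1,2^{c(J)-L}\}$. Then $\mathbb E\Xi\le\epsilon+\delta$. By (A1) and (A2),
$$sf(\Xi)\le c(J)+\max\{0,L-c(J)\}\le L+\delta.$$
For expected size, apply Jensen's inequality. For worst-case size, take an outcome with $\Xi\le\epsilon+\delta$. In both cases $sf(\epsilon+\delta)\le\|L\|+\delta$, which proves (2).

Now take $s=1$ and let $Q\to\infty$. At $\epsilon=1$ both curves vanish. ∎

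**Remark.** The function $\log(1+\ln1/\epsilon)$ is admissible for both measures. So optimal filters can grow doubly logarithmically over an arbitrarily long range of error rates.

### 2.4 Chain Rule

Every source admits the following **independent chain**. Draw $(\Xi_1,\dots,\Xi_k)\in(0,1]^k$ from a finitely supported distribution, using the coins. At stage $i$, append a fresh, nearly optimal $\Xi_i$-filter and take the AND.

Accordingly, let $\mathcal B_f(\epsilon_1,\dots,\epsilon_k)$ be the closure of the set of vectors $(\ell_1,\dots,\ell_k)$ for which some such distribution satisfies
$$\mathbb E[\Xi_1\cdots\Xi_i]\le\epsilon_i,\qquad \|f(\Xi_1)+\dots+f(\Xi_i)\|\le\ell_i\qquad(1\le i\le k).$$
Along any sequence of sources and scales with $f_\mu/s\to f$, independent chains meet every budget in $\mathcal B_f$ in the limit, with sizes measured in units of $s$.

**Theorem 2.3 (General Chain Rule).** *For every admissible $f$ there is a sequence of sources and scales $s\to0$ with $f_\mu/s\to f$ pointwise and with the following property. For any fixed rates $\epsilon_1\ge\dots\ge\epsilon_k>0$ and any chains with these rates, every finite limit point of $(\|L_1\|/s,\dots,\|L_k\|/s)$ lies in $\mathcal B_f(\epsilon_1,\dots,\epsilon_k)$.*

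*Proof.* Take the sources of the preceding proof with $s=1/Q$. By (2), $f_\mu/s\to f$. Along a convergent subsequence we have $\|L_i\|=O(s)$. Put $J_0=\emptyset$ and $\Xi_i=\xi(J_i\setminus J_{i-1})$. By (1) and (A2),
$$\mathbb E[\Xi_1\cdots\Xi_i]\le\epsilon_i+o(1),\qquad \sum_{j\le i}f(\Xi_j)\le c(J_i)/s\le L_i/s+1/Q.$$
Multiply $\Xi_1$ by a factor $1-o(1)$ so that all the error constraints hold exactly. By (A1) and (A2), this raises each sum by $o(1)$. ∎

**Remark.** For $f=\log1/\epsilon$, the choice $\Xi_i=\epsilon_i/\epsilon_{i-1}$, with $\epsilon_0=1$, recovers the lossless rule of [1] at $\lambda=\infty$. The scaling in Theorem 2.3 makes ordinary filters useless. Theorems 2.1 and 2.2 need no scaling.

## 3 Linear Tables

**Overview.** Our key sets are tables with one key in each of $n$ rows. The keys depend linearly on a hidden vector. We show that on such a table an arbitrary chain can be described by nested subspaces.

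**Construction.** Fix a prime $p$, finite-dimensional $\mathbb F_p$-spaces $V,X,W$, a bilinear map $V\times X\to W$ written $(z,x)\mapsto zx$, and a real $\tau>0$. For a subspace $\mathcal K\subseteq V$, let $\mathcal KX$ be the span of all $zx$ with $z\in\mathcal K$ and $x\in X$.

Put $d=\lfloor\tau n/\log p\rfloor$. Given $x_1,\dots,x_n\in X^d$, define for $z=(z^1,\dots,z^d)\in V^d$
$$w_t(z)=\sum_{l=1}^d z^lx_t^l,\qquad \mathcal S_z=\{(t,w_t(z)):t\in[n]\}\subseteq\mathcal U=[n]\times W.$$
The source is $\mathcal S_z$ for uniform $z$. It has $\lambda=|W|-1$. In this section, implicit constants depend only on $V,X,W,\tau,k$.

**Theorem 3.1 (Linearization).** *One can choose $x_1,\dots,x_n$ so that the following holds for every chain with $k$ stages and every value of its coins. For all but an $O(1/n)$ fraction of the vectors $z$, there are subspaces $V\supseteq\mathcal K_1\supseteq\dots\supseteq\mathcal K_k$ such that, with $r_i=L_i-\tau\operatorname{codim}\mathcal K_i$:*

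*(i) $r_i\ge-O(n^{-1/2})$;*

*(ii) for every nonzero $\sigma\in\mathcal K_iX$, stage $i$ accepts $(t,w_t(z)+\alpha\sigma)$ for at least a $2^{-r_i-O(n^{-1/2})}$ fraction of the pairs $(t,\alpha)\in[n]\times\mathbb F_p$.*

*Proof.* Put $q=\lceil\sqrt n\rceil$ and $\eta=|V|^{-q}/(2n)$. For nonempty $Z\subseteq V^d$, let $\mathcal K(Z)$ be the span of all coordinates of all differences $z-z'$ with $z,z'\in Z$. Then $|Z|\le|\mathcal K(Z)|^d$.

We apply a functional $\psi\in V^*$ to vectors of $V^d$ coordinatewise. It is constant on $Z$ exactly when it vanishes on $\mathcal K(Z)$. Call $Z$ *spread* if every $\psi$ is either constant on $Z$ or takes each value on at most $\eta|Z|$ elements of $Z$.

**Step 1: partition into spread sets.** If $Z$ is not spread, restrict it to a value of a nonconstant $\psi$ that is taken more than $\eta|Z|$ times. This lowers $\dim\mathcal K(Z)$. After at most $\dim V$ restrictions, we reach a spread subset of relative size at least $\eta^{\dim V}$. Remove it and repeat. This partitions any set into at most
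$$\Pi=1+\eta^{-\dim V}\ln(|V|^d)=2^{O(\sqrt n)}$$
spread sets.

**Step 2: choose the rows.** A *pattern* consists of a subspace $\mathcal K$, a nonzero $\sigma\in\mathcal KX$, and sets $B_1,\dots,B_n\subseteq W$. There are $2^{O(n)}$ patterns. For a given pattern, define
$$\omega_t(w)=\begin{cases}1/\Pr_\alpha[w+\alpha\sigma\in B_t],&w\in B_t,\\0,&w\notin B_t,\end{cases}\qquad \omega(u)=\prod_{t=1}^n\omega_t(w_t(u)).$$
On each line with direction $\sigma$, the mean of $\omega_t$ is 0 or 1. Hence its mean over $\mathcal KX$ is at most 1.

Call $(u_1,\dots,u_q)\in(\mathcal K^d)^q$ *free* if the $d$ vectors $(u_1^l,\dots,u_q^l)$ span $\mathcal K^q$. For a free tuple, consider the linear map
$$x_t\longmapsto(w_t(u_1),\dots,w_t(u_q)).$$
Take the coordinates of $x_t$ to be scalar multiples of a single $x\in X$. This shows that the image contains $(v_1x,\dots,v_qx)$ for all $v_1,\dots,v_q\in\mathcal K$. The image is therefore $(\mathcal KX)^q$.

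Choose $x_1,\dots,x_n$ independently and uniformly. For a free tuple, the $nq$ values $w_t(u_j)$ are then independent and uniform in $\mathcal KX$. So $\mathbb E\prod_j\omega(u_j)\le1$. Sum over free tuples, divide by $|\mathcal K|^{dq}$, and sum over patterns. The expected total is $2^{O(n)}$. We may therefore fix the rows so that **every** pattern satisfies
$$\sum_{(u_1,\dots,u_q)\text{ free}}\ \prod_{j=1}^q\omega(u_j)\le2^{O(n)}|\mathcal K|^{dq}.\tag{3}$$

**Step 3: one spread set.** Let $Z$ be spread and put $\mathcal K=\mathcal K(Z)$. Suppose that $A\subseteq\mathcal U$ contains $\mathcal S_z$ for all $z\in Z$. Fix $z_0\in Z$ and a nonzero $\sigma\in\mathcal KX$, and use the pattern with $B_t=\{w:(t,w_t(z_0)+w)\in A\}$. For $z\in Z$, the AM–GM inequality gives
$$\Pr_{t,\alpha}[(t,w_t(z)+\alpha\sigma)\in A]\ge\omega(z-z_0)^{-1/n}.\tag{4}$$

Let $Z'$ consist of $\lceil|Z|/n\rceil$ elements of $Z$ with the largest values of $\omega(z-z_0)$. Let $\Omega$ be the smallest value on $Z'$.

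Draw $z_1,\dots,z_q$ independently and uniformly from $Z'$. If $(z_j-z_0)_j$ is not free, then $\sum_j\psi_j(z_j-z_0)=0$ for some $\psi_1,\dots,\psi_q\in V^*$ that do not all vanish on $\mathcal K$. Fix these functionals, choose $j$ with $\psi_j$ nonconstant on $Z$, and condition on the other draws. The equation then has probability at most $\eta|Z|/|Z'|\le n\eta$. By a union bound, the tuple is free with probability at least $1-|V|^qn\eta=1/2$.

Now (3) gives $\tfrac12(|Z'|\Omega)^q\le2^{O(n)}|\mathcal K|^{dq}$. Fewer than $|Z|/n$ elements have a value above $\Omega$. So all but a $1/n$ fraction of $Z$ satisfy
$$\omega(z-z_0)\le2^{O(\sqrt n)}\,|\mathcal K|^d/|Z|.\tag{5}$$
All but a $|W|/n$ fraction satisfy (5) for every $\sigma$ simultaneously.

**Step 4: the chain.** Fix the coins and start from the trivial partition of $V^d$. At stage $i$, split each part according to $M_i$, and then split the results into spread sets. By prefix-freeness, $M_i$ determines the earlier strings. Hence at most $\Pi^i$ parts share a value of $M_i$.

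By Kraft's inequality, the parts $Z$ with $|Z|<|V|^d2^{-|M_i|}/(n\Pi^i)$ cover at most a $1/n$ fraction of $V^d$. At every stage, declare their elements exceptional. Also declare exceptional the elements that violate (5) for some $\sigma$, where $A$ is the set accepted at that stage. The exceptional fraction is $O(1/n)$.

For any other $z$, let $Z_i$ be its part at stage $i$, and put $\mathcal K_i=\mathcal K(Z_i)$. These subspaces are nested, and
$$1\le|\mathcal K_i|^d/|Z_i|\le n\Pi^i\,2^{|M_i|}p^{-d\operatorname{codim}\mathcal K_i}\le2^{nr_i+O(\sqrt n)}.$$
This proves (i). Together with (4) and (5), it proves (ii). ∎

**Remark.** Storing $z$ modulo $\mathcal K_i$ costs $\tau\operatorname{codim}\mathcal K_i$ bits per key, and determines each key modulo $\mathcal K_iX$. Against the remaining errors, the other $r_i$ bits do no better than an ordinary filter.

## 4 The Hard Distribution

### 4.1 Key Insight

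Suppose that the bilinear map is multiplication of polynomials. Evaluating $z^1,\dots,z^d$ at one point then lets us check every row. In $\mathbb F_p[y]/(y^N-1)$, the available points are the $N$-th roots of unity. The price of a root is its degree over $\mathbb F_p$, and we can prescribe these degrees by choosing $p$. So each prime factor $N_v$ of $N$ will supply a *test*: evaluation at a random root of order $N_v$.

Two requirements conflict. If we use only polynomials of small degree, each test detects each error with high probability. But the relation $y^N=1$ is then never used, so every element of $\mathbb F_p$ is a cheap evaluation point. If we allow large degrees, the error $y^{N_v}-1$ always escapes test $v$.

We resolve the conflict with extra variables, called *masks*. The relation $y^N=1$ will follow from many quadratic relations among masked generators. Yet no short product of these generators will expose a large power of $y$.

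### 4.2 Construction and Analysis

The input is a finite set $\mathcal Y$ of tests with positive integer weights $a_v$, a nonempty family $\mathcal H$ of nonempty subsets of $\mathcal Y$, an integer $K\ge1$, and $\gamma\in(0,1)$. Each key will have one component for each $H\in\mathcal H$, which the tests in $H$ can check. Put $D=K+2$ and $h=4D+1$.

**Primes.** Choose distinct primes $N_v\equiv1\pmod{a_v}$ with $N_v>1+16D/\gamma$. Put $N_H=\prod_{v\in H}N_v$ and $N=\prod_{v\in\mathcal Y}N_v$.

For every $H\in\mathcal H$, introduce masks $m^H_{b,j}$, where $b\in\mathbb Z_{N_H}$ and $0<j<h$. Let $\Delta$ be the total number of masks.

By the Chinese remainder theorem and Dirichlet's theorem, there is a prime $p>1+8D\Delta/\gamma$ that has multiplicative order $a_v$ modulo $N_v$ for every $v$.

**Rings.** Let $R$ be the ring of Laurent polynomials over $\mathbb F_p$ in $y$ and all the masks. Put $R_H=R/(y^{N_H}-1)$. It has a basis of monomials $\nu y^e$, where $e\in\mathbb Z_{N_H}$ and the *mask part* $\nu$ is a Laurent monomial in the masks.

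Fix $H$ and drop the superscript. In $R_H$, set $m_{b,0}=y^b$ and $m_{b,h}=1$. The elements $m_{b,j}$ label the vertices of a cylindrical grid. Label its horizontal and vertical edges by
$$g_{b,j}=\frac{m_{b+1,j}}{m_{b,j}}\quad(0\le j\le h),\qquad g'_{b,j}=\frac{m_{b,j+1}}{m_{b,j}}\quad(0\le j<h).$$
The **generators** of $H$ are the $g_{b,j}$, the $g'_{b,j}$, and the inverses of the $g'_{b,j}$. They satisfy
$$g_{b,0}=y,\qquad g_{b,h}=1,\qquad g_{b,j}\,g'_{b+1,j}=g'_{b,j}\,g_{b,j+1}.\tag{6}$$
Let $R_H^{(\ell)}$ be the span of the products of at most $\ell$ generators of $H$.

**Lemma 4.1 (Hiding).** *Let $\ell\le2D$. If two products of at most $\ell$ generators of $H$ have the same mask part, their ratio is $y^e$ for some integer $e$ with $|e|\le\ell$.*

*Proof.* The products use at most $4D<h$ generators in total. So for some $j$, neither uses a vertical edge between levels $j$ and $j+1$.

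Substitute $m_{b,i}\mapsto y^b$ for $i\le j$ and $m_{b,i}\mapsto1$ for $i>j$. This agrees with the values at levels $0$ and $h$. Every generator that occurs becomes $y$ or $1$, so each product becomes one of $1,y,\dots,y^\ell$. The ratio contains no masks, so the substitution does not change it. ∎

**The bilinear map.** Consider each mask part $\nu$ of a product of at most $D$ generators of a single $H$. Fix one such product, and a monomial $\tilde\nu\in R$ that maps to it in $R_H$. Only $\nu=1$ arises from more than one $H$, and we take $\tilde1=1$. Define
$$V=\operatorname{span}\{\tilde\nu y^e:|e|\le D\}\subseteq R,\qquad X=\bigoplus_{H\in\mathcal H}R_H^{(D)}.$$
Write $z_H$ for the image of $z\in V$ in $R_H$. By Lemma 4.1, the image of $V$ contains $R_H^{(D)}$.

Let $W_H\subseteq R_H$ be the span of all $z_Hx_H$ with $z\in V$ and $x\in X$. Put
$$W=\bigoplus_{H\in\mathcal H}W_H,\qquad zx=(z_Hx_H)_{H\in\mathcal H}.$$
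Let $\sigma_H\in W$ have component $y-1$ at $H$ and zero elsewhere. It is nonzero because $N_H>1$.

**The tests.** Test $v$ is a random ring homomorphism $\phi:R\to\mathbb F_{p^{a_v}}$. It sends $y$ to a uniform primitive $N_v$-th root of unity $\zeta$, and sends the masks to independent uniform elements of $\mathbb F_p^*$. If $v\in H$, then $\phi$ is also well defined on $R_H$.

**Lemma 4.2 (Detection).** *If $v\in H$ and $w\in W_H$ is nonzero, then test $v$ has $\Pr[\phi(w)=0]\le\gamma$.*

*Proof.* The space $W_H$ is spanned by the monomials $\tilde\nu y^ex$, where $|e|\le D$ and $x$ is a product of at most $D$ generators of $H$. Consider two of them with the same mask part.

If this mask part involves masks of some $H'\ne H$, then both monomials have the same $\nu$. Their factors $x$ then have the same mask part, and Lemma 4.1 applies with $\ell=D$. Otherwise, both factors $\tilde\nu x$ are products of at most $2D$ generators of $H$, and Lemma 4.1 applies with $\ell=2D$. In either case, the ratio of the two monomials is $y^e$ with $|e|\le4D$.

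Hence some mask part has coefficient $y^{e_0}F(y)$ in $w$, where $F$ is a nonzero polynomial of degree at most $8D$. We have $\Pr[F(\zeta)=0]\le8D/(N_v-1)\le\gamma/2$.

If $F(\zeta)\ne0$, substituting $y=\zeta$ in $w$ leaves a nonzero Laurent polynomial in the masks. Its exponents lie in $[-2D,2D]$, so after clearing denominators its degree is at most $4D\Delta$. By the Schwartz–Zippel lemma, it vanishes with probability at most $4D\Delta/(p-1)\le\gamma/2$. ∎

We next show that there are no other useful sketches of dimension at most $K$.

**Lemma 4.3 (Rigidity).** *To every subspace $\mathcal K\subseteq V$ of codimension at most $K$ one can assign a set $J(\mathcal K)\subseteq\mathcal Y$ such that*

*(i) $\sum_{v\in J(\mathcal K)}a_v\le\operatorname{codim}\mathcal K$;*

*(ii) $J(\mathcal K)\subseteq J(\mathcal K')$ whenever $\mathcal K\supseteq\mathcal K'$;*

*(iii) $\sigma_H\in\mathcal KX$ for every $H\in\mathcal H$ disjoint from $J(\mathcal K)$.*

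*Proof.* The polynomial $y^N-1$ is squarefree over $\mathbb F_p$. Label each irreducible factor other than $y-1$ with a test $v$ such that $N_v$ divides the order of its roots. The degree of the factor is the order of $p$ modulo that root order, so it is a multiple of $a_v$.

Since $V$ contains $1,y,\dots,y^K$, the space $\mathcal K$ contains a nonzero polynomial in $y$ of degree at most $\operatorname{codim}\mathcal K$. Let $G$ be the gcd of all polynomials in $y$ of degree at most $K$ that lie in $\mathcal K$. Let $J(\mathcal K)$ be the set of labels of the labelled factors that divide $G$. Then (i) follows from $\deg G\le\operatorname{codim}\mathcal K$. Shrinking $\mathcal K$ replaces $G$ by a multiple, which gives (ii).

For (iii), fix $H$ disjoint from $J(\mathcal K)$. Every labelled factor of $y^{N_H}-1$ has its label in $H$. Therefore
$$\gcd(G,\,y^{N_H}-1)\ \text{ divides }\ y-1.\tag{7}$$
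Let $\mathcal K_H$ be the image of $\mathcal K$ in $R_H$, and let $I$ be the span of $\mathcal K_HR_H^{(D)}$. Taking vectors $x$ supported on the component $H$, we see that it suffices to prove $y-1\in I$.

**Step 1: a subspace closed under the generators.** For $0\le j\le K+1$, put
$$\mathcal N_j=\{z\in R_H^{(D)}:zR_H^{(j)}\subseteq I\}.$$
These $K+2$ spaces decrease with $j$, and each contains $\mathcal K_H\cap R_H^{(D)}$. That intersection has codimension at most $K$ in $R_H^{(D)}$, because the image of $V$ contains $R_H^{(D)}$. Hence $\mathcal N_j=\mathcal N_{j+1}=:\mathcal N$ for some $j\le K$.

We have $\mathcal N\subseteq I$. If $z\in\mathcal N\cap R_H^{(D-1)}$ and $g$ is a generator, then $gzR_H^{(j)}\subseteq zR_H^{(j+1)}\subseteq I$. So $gz\in\mathcal N$.

**Step 2: the generators act on the quotient.** Let $E=R_H^{(D)}/\mathcal N$, so that $\dim E\le K$. Let $E_\ell$ be the image of $R_H^{(\ell)}$ in $E$. By Step 1, the rule $T_g[z]=[gz]$ for $z\in R_H^{(D-1)}$ defines a linear map $T_g:E_{D-1}\to E$.

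For $\ell<D$ we have $E_{\ell+1}=E_\ell+\sum_gT_gE_\ell$. Thus once two consecutive spaces $E_\ell$ agree, all later ones agree. By dimension, $E_\ell=E_{\ell+1}$ for some $\ell\le K$. So $E_K=E$, and each $T_g$ is an operator on $E$.

For $z\in R_H^{(K)}$ we have $T_{g_1}T_{g_2}[z]=[g_1g_2z]$, since $D=K+2$. These classes span $E$. So the operators satisfy every identity $g_1g_2=g_3g_4$ that holds among the generators. In particular, they commute, the operators of vertical edges are invertible, and (6) holds for them with $T_1=\mathrm{id}$.

**Step 3: go around the cylinder.** Multiply the last identity of (6), for the operators, over all $b$. Cancelling the vertical operators gives $\prod_bT_{g_{b,j}}=\prod_bT_{g_{b,j+1}}$. Comparing levels $0$ and $h$ yields $T_y^{N_H}=\mathrm{id}$.

The polynomials $F$ with $F(T_y)[1]=0$ form an ideal, which therefore contains $y^{N_H}-1$. For $\deg F\le D$ we have $F(T_y)[1]=[F(y)]$. So the ideal also contains every polynomial of degree at most $K$ in $\mathcal K$, and hence contains $G$. By (7) it contains $y-1$. Thus $y-1\in\mathcal N\subseteq I$. ∎

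### 4.3 Proof of Theorem 2.1

**Parameters.** Write $c_j=\tau a_j$ with positive integers $a_j$. Choose $\theta\in(0,1]$ with $\xi_j\le2^{-\theta c_j}$ for all $j$. Then choose $K$ with $2^{-\theta\tau K}\le\delta/4$.

For a large integer $C$, let $\mathcal Y$ contain $C$ tests of type $j$ and weight $a_j$ for every entry $j$. We identify a set of tests with the multiset of its types. Let $\mathcal H$ consist of all subsets of $\mathcal Y$ that omit exactly $\lceil\xi_jC\rceil-2$ tests of each type $j$.

For a set $J$ of at most $K$ tests and uniform $H\in\mathcal H$, the probability that $H\cap J=\emptyset$ depends only on the multiset of types of $J$. It tends to $\xi(J)$ as $C\to\infty$. Fix $C$ so large that
$$\Pr_H[H\cap J=\emptyset]\ge\frac{\xi(J)}{1+\delta/4}\qquad\text{whenever }|J|\le K.\tag{8}$$
Apply §4.2 with $\gamma=\min\{1/C,\delta/8\}$, and note that $1/p\le\gamma$. Take the linear table of Theorem 3.1. Its ratio $\lambda=|W|-1$ does not depend on $n$.

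**Part (a).** The coins select a uniform test $v$ of type $j$ and its homomorphism $\phi$. Given $\mathcal S$, take the first $z$ with $\mathcal S_z=\mathcal S$, and store $\phi(z^1),\dots,\phi(z^d)$. There are at most $p^{a_jd}\le2^{c_jn}$ possible values. Accept $(t,w)$ if and only if
$$\phi(w_H)=\sum_{l=1}^d\phi(z^l)\,\phi\big((x_t^l)_H\big)\qquad\text{for all }H\in\mathcal H\text{ containing }v.$$
Every key is accepted. If $(t,w)$ is negative, then $w-w_t(z)$ has a nonzero component at some $H$. By Lemma 4.2, the item is accepted with probability at most
$$\Pr[v\notin H]+\gamma\le(\xi_j-1/C)+1/C=\xi_j.$$

**Part (b).** Apply Theorem 3.1 for each value of the coins. If $z$ is exceptional, put $J_i=\emptyset$ for all $i$. Otherwise put $J_0=\emptyset$ and
$$J_i=\begin{cases}J(\mathcal K_i),&\operatorname{codim}\mathcal K_i\le K,\\J_{i-1},&\operatorname{codim}\mathcal K_i>K.\end{cases}$$
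These sets are nested by Lemma 4.3(ii). For nonexceptional $z$, Lemma 4.3(i) and Theorem 3.1(i) give
$$c(J_i)\le\tau\operatorname{codim}\mathcal K_i\le L_i+o(1).$$
This proves the first assertion of (b). We bound $\mathbb E\Psi_i$ in three cases.

*Exceptional outcomes.* Here $\Psi_i\le1$, so they contribute $O(1/n)$.

*Outcomes with $\operatorname{codim}\mathcal K_i>K$.* For large $n$ we have $L_i\ge\tau K\ge c(J_i)$. Hence
$$\Psi_i\le2^{-\theta c(J_i)-(\tau K-c(J_i))}\le2^{-\theta\tau K}\le\delta/4.$$

*Outcomes with $\operatorname{codim}\mathcal K_i\le K$.* For any outcome, let $P_i$ be the fraction of triples $(t,\alpha,H)$ for which stage $i$ accepts $(t,w_t(z)+\alpha\sigma_H)$. If $\alpha\ne0$, this item is negative and does not depend on the coins. So $\mathbb EP_i\le\epsilon_i+1/p$.

In the present case, Lemma 4.3(iii), Theorem 3.1(ii) and (8) give
$$P_i\ge\Pr_H[H\cap J_i=\emptyset]\;2^{\tau\operatorname{codim}\mathcal K_i-L_i-o(1)}\ge\frac{\Psi_i}{1+\delta/4+o(1)}.$$
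These outcomes therefore contribute at most $(1+\delta/4+o(1))(\epsilon_i+\delta/8)\le\epsilon_i+\delta/2$.

The three contributions sum to at most $\epsilon_i+\delta$ for large $n$. All the $o(1)$ terms are uniform over chains. ∎

## 5 Applications

Throughout this section, $\|\cdot\|$ denotes worst-case size.

### 5.1 Stagewise Optimal Filters

**Background.** On uniform data, one may optimize each stage separately and still obtain an optimal filter [1]. Consider this recipe with $k$ stages that each halve the error. A fresh $1/2$-filter is always a valid next stage. So if each stage is optimal given the earlier ones, then, with $L_0=0$,
$$\|L_i\|\le\|L_{i-1}\|+f_\mu(1/2)\qquad(1\le i\le k).\tag{9}$$

**Corollary 5.1 (Optimal Stages).** *For every $k\ge2$ and $\gamma>0$, there are sources with constant $\lambda$ and arbitrarily large $n$ such that $f_\mu(2^{-k})\le1$, while every chain with rates $\epsilon_i=2^{-i}$ that satisfies (9) has $\|L_k\|\ge k-\gamma$.*

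*Proof.* Choose a rational $c\in(0,1)$ with $kc>k-\gamma/2$. Use the menu $(1/2,c),(2^{-k},1)$ and a small $\delta$. Implicit constants depend on $c$ and $k$. For large $n$, (9) gives $L_i\le ic+\delta$.

Let $\mathcal E_i$ be the event that $J_i$ consists of exactly $i$ copies of the first entry. The event $\mathcal E_0$ is certain. We show by induction that $\Pr[\mathcal E_i]=1-O(\delta)$.

On $\mathcal E_{i-1}$, the entries added at stage $i$ cost at most $c+2\delta<\min\{1,2c\}$. So either one copy of the first entry is added, and $\Psi_i\ge2^{-i-\delta}$, or nothing is added, and $\Psi_i\ge2^{1-c}\,2^{-i-\delta}$. Theorem 2.1(b) gives
$$\Pr[\mathcal E_{i-1}]+(2^{1-c}-1)\Pr[\mathcal E_{i-1}\setminus\mathcal E_i]\le1+O(\delta).$$
Since $2^{1-c}>1$, this completes the induction.

On $\mathcal E_k$ we have $\Psi_k\ge2^{-k+kc-\|L_k\|}$. As $\mathbb E\Psi_k\le2^{-k}+\delta$, it follows that $\|L_k\|\ge kc-O(\delta)$. ∎

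**Remark.** The bound is tight, because (9) implies $\|L_k\|\le k\min\{f_\mu(2^{-k}),\,1+o(1)\}$. Stagewise optimization can thus lose almost the entire benefit of knowing the distribution.

### 5.2 Two-Stage Filters

**Background.** We may instead plan the stages together, so that every prefix is nearly optimal. The **price of chaining** of a source at given rates is the least $\beta$ such that some chain has $\|L_i\|\le\beta f_\mu(\epsilon_i)$ for all $i$. We assume $f_\mu(\epsilon_1)>0$, since stages of size zero can be ignored.

**Corollary 5.2 (Two Stages).** *Fix $1>\epsilon_1>\epsilon_2>0$. The supremum over sources of the price of chaining is $\sqrt2$ if $\epsilon_2\ge\epsilon_1^2$, and $(1+\sqrt5)/2$ if $\epsilon_2<\epsilon_1^2$.*

*Proof. Upper bound.* Put $r=f_\mu(\epsilon_2)/f_\mu(\epsilon_1)$. Storing the $\epsilon_2$-filter at once has price $r$. Storing the two optimal filters in turn has price at most $1+1/r$. The smaller of these is at most $(1+\sqrt5)/2$. If $\epsilon_2\ge\epsilon_1^2$, then $r\le2$ and two independent $\epsilon_1$-filters have price at most $2/r$. In that case $\min\{r,2/r\}\le\sqrt2$.

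*Lower bound.* Take a rational $r\in(1,2)$ near the claimed value. Put $r'=2$ in the first case and $r'=1+r$ in the second. Use the menu $(\epsilon_1,s),(\epsilon_2,rs)$, with a small rational $s$ and $\delta=s^2$.

Suppose that $\|L_1\|<rs-\delta$ and $\|L_2\|<r's-\delta$. By (1), $\mathbb E\xi(J_i)\le\epsilon_i+O(s)$. The multiset $J_1$ is empty or is one copy of the first entry, so the latter has probability $1-O(s)$.

In that event, $J_2$ cannot contain the second entry. It contains at most one copy of the first entry in the first case, and at most two in the second. So $\mathbb E\xi(J_2)$ is at least $\epsilon_1-O(s)$ or $\epsilon_1^2-O(s)$, respectively. For small $s$ this is a contradiction.

Letting $n\to\infty$ and then $s\to0$, we find that the supremum is at least $\min\{r,r'/r\}$. This tends to the claimed value as $r$ does. ∎

### 5.3 Truncatable Filters

**Background.** A chain with many stages can be shortened under memory pressure without access to the keys. To determine its price, we use a known result on online bidding.

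Let $\mathcal T$ be a finite set of positive thresholds. A *bid set* is a subset of $\mathcal T$ containing $\max\mathcal T$. Against a threshold, it pays the sum of its bids up to and including the first bid that reaches the threshold. By [12, Theorem 4], every $\mathcal T$ has a bid set that always pays at most 4 times the threshold. Conversely, for every $\beta<4$ there is a $k$ such that no bid set for $\mathcal T=[k]$ always pays at most $\beta$ times the threshold.

**Corollary 5.3 (Many Stages).** *The supremum of the price of chaining over all sources and all finite sequences of rates is 4.*

*Proof. Upper bound.* Take a bid set with factor 4 for the thresholds $f_\mu(\epsilon_i)$. For each bid, take an optimal filter for the smallest rate $\epsilon_i$ whose threshold equals that bid. Concatenate these filters in increasing order of size.

*Lower bound.* Fix $\beta<\beta'<4$, and take $k$ for $\beta'$ as above. Put $\epsilon_0=1$ and $\epsilon_j=\epsilon_{j-1}^{4k}/(3k)$. Use the menu $(\epsilon_j,sj)$, $j\in[k]$, with a small rational $s$, $\delta=s^2$ and large $n$.

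A chain of price at most $\beta$ has $c(J_i)\le\beta'si$, and hence $|J_i|\le4k$. By (1), it also has $\mathbb E\xi(J_i)\le2\epsilon_i$. If $J_i$ contains no entry $j\ge i$, then $\xi(J_i)\ge\epsilon_{i-1}^{4k}=3k\epsilon_i$. By Markov's inequality, this has probability at most $2/(3k)$. So in some outcome, $\max J_i\ge i$ for every $i$.

In that outcome, put $b_0=0$ and $b_{u+1}=\max J_{b_u+1}$, until $k$ is reached. If $b_u<i\le b_{u+1}$, then the distinct bids $b_1,\dots,b_{u+1}$ all lie in $J_i$. Their sum is at most $\beta'i$, which contradicts the choice of $k$. ∎

## 6 Related Work

### 6.1 Membership Filters

Carter et al. [2] proved the classical bounds for exact and approximate membership. The closest work to ours is that of Li et al. [1]. Besides the chain rule, they show that a subadditive envelope describes the best conjunction of given elementary filters [1, §4.2.3]. Their result restricts the form of the algorithm. Theorem 2.2 shows that, on suitable data, such envelopes bound every data structure.

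Learned filters [3, 4] exploit a model of the keys. Daisy Bloom filters [5] treat keys drawn independently from a known distribution. Guo and Li [6] give a rate–distortion theorem for membership testing that covers two-sided errors. Dynamic filters need extra space for a different reason [7, 8], and Li et al. used [7] to show that the chain rule fails under updates. We know of no earlier characterization of space curves, or of the cost of chaining, for arbitrary distributions on static key sets.

### 6.2 Successive Refinement and Proof Techniques

Chaining is a form of successive refinement. Equitz and Cover [9] characterized when refinement is lossless and gave a source on which it is not. Rimoldi [10] described the rate region. Lastras and Berger [11] bounded the loss per sample by a constant for squared error. These works constrain an average distortion. A filter must meet a separate constraint for every key set and every negative item. This is what makes (A2) hold, and it is the reason for the construction in §4.

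The constant 4 and the extraction of bids from nested sets come from online bidding and its application to incremental medians [12]. Our contribution in §5.3 is to realize that problem by filters.

Several other ideas are adapted from earlier work. Step 1 of Theorem 3.1 is a linear version of density-restoring partitions [13]. Counting independent tuples in a random linear code goes back to Zyablov and Pinsker [14]. The masks follow Kilian's randomization of group products [15]. The stabilization argument in Lemma 4.3 follows the flat extension method for moment matrices [16].

## 7 Conclusion

For arbitrary data distributions and unrestricted $\lambda$, the chain rule survives only as an inequality. Together with the other elementary laws, this inequality characterizes the continuous limits of space curves. Up to scaling, independent stages give the best chaining guarantee that a space curve can provide. It remains open to characterize the space curves at a fixed small $\lambda$, and to find the exact analogue of Theorem 2.3 without scaling.
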